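# FRESHNESS IS CHEAPER THAN COVERAGE: A SQUARE-ROOT LAW FOR AUDITING FROZEN EXPERTS UNDER DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that chooses among frozen experts uses audits for two purposes: to learn which expert is best in each context, and to check that this knowledge is still current. We show that the two purposes have different prices. Suppose relative competence is linear in $d$ features, passes through $S$ unknown regimes in $T$ rounds, and has margin $\Delta$. Once the audit budget $B$ suffices to learn each regime, the minimax regret for a fixed number of experts is, up to logarithms,

$$\frac{S}{\Delta}\Big(d+\sqrt d\,\frac TB\Big).$$

Scarcity of audits therefore multiplies $\sqrt d$ rather than $d$. The upper bound is attained in polynomial time, without knowing $S$ or $\Delta$, and without assumptions on context diversity or on the size and spacing of changes. The lower bound covers fully adaptive audit policies. The rate degrades to at least $SdT/(B\Delta)$ if audit times ignore the revealed losses, as Bernoulli and leverage-based audits do, or if contexts can react to audits. The same methods show that piecewise-stationary linear contextual bandits with a fixed number of arms have gap-dependent minimax regret $\widetilde\Theta(Sd/\Delta+d^{1/4}\sqrt{ST})$.

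## 1 INTRODUCTION

The best member of a frozen library of imputers can change during deployment. Anonymous (2027) call the resulting problem *continual competence routing*: a router selects an expert in each round and occasionally sees an audit of all experts' losses. They distinguish *coverage*, meaning that audited contexts span the current one, from *freshness*, meaning that their labels still describe the present. They close by asking how much evidence is needed to justify changing the deployed expert.

Their theory leaves the amount undetermined. With Bernoulli audits at rate $p$, their lower bound charges about $\Delta/p$ per change and does not involve the dimension. Their upper bound concerns an estimator that is told the change time and then relearns the whole model from sparse audits. They name non-stationary audits as an open direction.

We let the router decide when to spend $B=pT$ audits and determine what it can achieve. A router that stays fresh by continually relearning pays $d/(p\Delta)$ per change. However, it takes fewer audits to discover that a model is stale than to replace it. A thin stream of *sentinel audits* can watch for staleness, while *coverage audits* are concentrated after alarms. This reduces the cost to $(d+\sqrt d/p)/\Delta$, and no policy does better.

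Both directions need more than the classical gap between testing and estimation. For the upper bound, the reference model is unknown, missed changes contaminate the history, and contexts can move into new directions at any time. For the lower bound, the router sees each context before auditing it, so it can concentrate on a few directions and pursue those that look suspicious.

We make three contributions.

1. We determine the minimax regret of competence routing under an audit budget, up to logarithms (Theorems 1 and 2, Corollary 3).
2. We show that the gain requires both audits that respond to revealed losses and a stream that does not respond to audits (Theorem 4).
3. We determine the gap-dependent minimax regret of piecewise-stationary linear contextual bandits with a fixed number of arms. The coefficient of $\sqrt{ST}$ is $d^{1/4}$, and it rises to at least $\sqrt d$ for reactive contexts (Theorem 5).

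## 2 RELATED WORK

**Routing with limited labels.** Label-efficient prediction studies randomly queried feedback (Cesa-Bianchi et al., 2005). Anonymous (2027) and Lee and Wong (2026) combine fixed-rate audits with windowed estimates under drift. Theorem 4 limits every router with such an audit schedule, whatever estimator it uses. Cao (2026) studies label-limited detection of a single change with finitely many request types.

**Selective sampling.** For a fixed linear model, queries can be driven by leverage (Cesa-Bianchi et al., 2009; Chen et al., 2021) or by estimated margins (Dekel et al., 2012). Our coverage audits adapt leverage sampling, and the form of our margin bound follows Dekel et al. Moroshko and Crammer (2014) and Hanneke et al. (2015) give active learners for drifting classifiers. We know of no earlier result that separates the dimension dependence of relearning from that of monitoring.

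**Testing before learning.** Quadratic statistics can test linear models with about $\sqrt d$ labels under distributional assumptions (Balcan et al., 2012; Kong and Valiant, 2018). The closest algorithmic idea is due to Foster et al. (2019), who use such a test to decide when to enlarge a bandit model with i.i.d. contexts. Our test subsamples the statistic of Chow (1960). Its $\sqrt d$ fluctuation comes from the router's own coins, so it needs no context distribution or known noise variance. Gafni et al. (2026) control the harm from missed changes in fully observed mean tracking; Lemma 6 plays this role for regression.

**Non-stationary bandits.** A $\sqrt T$ monitoring cost persists even with constant gaps (Garivier and Moulines, 2011), and we use their device of planting a change in a rarely inspected block. For $K$ arms and a policy class $\Pi$, known switching bounds have order $\sqrt{KST\log|\Pi|}$ (Chen et al., 2019; Gerogiannis et al., 2026). This corresponds to $\sqrt{dST}$ for linear policies and fixed $K$. Hu et al. (2026) treat path-length drift without a margin. Jin (2026) separates oblivious from adaptive contexts in stationary problems by a factor that grows with $K$, whereas our separation uses two arms. Our bandit reduction borrows the staged elimination of Auer (2002) and Chu et al. (2011).

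## 3 PROBLEM AND METHOD

### 3.1 Competence routing under an audit budget

Assume $T\ge4$ and $1\le d,K,S,B\le T$. Write $\ell=\lceil\log_2T\rceil$. The symbols $c,C$ denote positive absolute constants, and $\widetilde\Theta$ hides powers of $\ell$.

In round $t$, the router sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and selects $I_t\in[K]$. It then decides whether to audit. An audit reveals the loss vector $L_t\in[-1,1]^K$, and at most $B$ audits are allowed. Let $\mu_{m,t}$ be the conditional mean of $L_{m,t}$ given the past and $x_t$. Define

$$r_t=\mu_{I_t,t}-\min_m\mu_{m,t},\qquad R_T=\sum_{t\le T}r_t .$$

A stream has **$S$ regimes** if

$$\mu_{m,t}-\mu_{1,t}=x_t^\top\theta_{m,t},\qquad\|\theta_{m,t}\|\le T,$$

and the tuple $(\theta_{m,t})_m$ changes at most $S-1$ times. The risk level shared by the experts is arbitrary. Let $N(\Delta)$ count the rounds in which some expert has excess mean loss in $(0,\Delta)$. The stream has **margin $\Delta$** if $N(\Delta)=0$.

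A stream is **exogenous** if its contexts and potential losses are independent of the router's coins. Contexts may still depend arbitrarily on earlier contexts and losses, as in a time series. The pre-generated streams of Anonymous (2027) are of this kind. In a **reactive** stream, contexts may also depend on which earlier rounds were audited.

Our router is built from a scalar forecaster for labels $y_t\in[-1,1]$. The forecaster takes a sentinel rate $p\in(0,1]$ and accuracies $0<\varepsilon_1\le\varepsilon_2\le\cdots$. It runs in epochs and discards its data between them. Put $\lambda=T^{-2}$, and let the current epoch have index $i$ and first round $a$.

### 3.2 Coverage audits

Each round receives a level $j(t)\in\{0,\dots,\ell\}$. Define

$$V_{j,t}=\lambda I+\sum_{a\le s<t:\ j(s)\le j}x_sx_s^\top .$$

The level $j(t)$ is the least $j<\ell$ with $x_t^\top V_{j,t}^{-1}x_t>2^{-j}$, or $\ell$ if there is none. The forecaster requests a coverage audit when a fresh coin $\gamma_t\sim\mathrm{Bernoulli}(q_t)$ equals one, where

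$$q_t=\min\{1,\ 24\ell\,2^{-j(t)}/\varepsilon_i^2\}.$$

Its prediction $\hat y_t$ is the following quantity clipped to $[-1,1]$:

$$\tilde y_t=x_t^\top\big(V_{j(t),t}+x_tx_t^\top\big)^{-1}\sum_{a\le s<t:\ j(s)\le j(t)}\frac{\gamma_s}{q_s}x_sy_s. \tag{1}$$

The Gram matrices include unaudited contexts. An epoch will need only $\widetilde O(d/\varepsilon_i^2)$ coverage audits in expectation, however long it lasts.

### 3.3 Sentinel audits

For a split $a<u\le t$ and a vector $z=(z_a,\dots,z_t)$, let

$$\mathcal L_z(\theta,\eta)=\lambda\|\theta\|^2+\frac\lambda T\|\eta\|^2+\sum_{s=a}^t\big(z_s-x_s^\top\theta-\mathbf 1\{s\ge u\}x_s^\top\eta\big)^2 .$$

The improvement in fit from allowing a change at $u$ is a quadratic form,

$$Q_{a,u,t}(z)=\min_\theta\mathcal L_z(\theta,0)-\min_{\theta,\eta}\mathcal L_z(\theta,\eta)=z^\top\Pi z,$$

whose symmetric matrix $\Pi$ depends only on the contexts.

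Put $\nu=6\ell+1$ and $p_0=p/\nu$. In each round, draw independent coins $\alpha_t^{1},\dots,\alpha_t^{\nu}\sim\mathrm{Bernoulli}(p_0)$ and request a sentinel audit if any equals one. Compute

$$\widehat Q_{a,u,t}=\operatorname*{median}_{k\le\nu}\ \frac1{p_0^2}\sum_{s\ne s'}\Pi_{ss'}\,\alpha_s^{k}\alpha_{s'}^{k}\,y_sy_{s'}. \tag{2}$$

An alarm ends the epoch after round $t$ if $\widehat Q_{a,u,t}>2\kappa$ for some $u$. Here

$$\kappa=C_0\,\ell\,(d+\sqrt d/p),$$

and $C_0\ge12$ is the absolute constant required by Lemma 7.

### 3.4 Deployment

For each $m\ge2$, run an independent forecaster on $y_t=(L_{m,t}-L_{1,t})/2$ with

$$p=\frac{B}{4KT},\qquad\varepsilon_i^2=C_1\frac{iKd\ell^4}{B},$$

where $C_1$ is a large absolute constant. Set $\hat y_{1,t}=0$ and deploy $I_t\in\arg\min_m\hat y_{m,t}$. Audit whenever a forecaster requests it. If the budget runs out, stop auditing and act arbitrarily. This *sentinel router* takes polynomial time and uses only $T,d,K,B$.

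## 4 WHY FRESHNESS COSTS A SQUARE ROOT

Proofs are in Appendices A–D. All lower bounds assume $d\ge3$ and $S\ge3$. They use two experts and extend to larger libraries by duplication.

### 4.1 A change can hide from adaptive audits

**Theorem 1 (Lower bound).** *Consider any router that makes at most $B$ audits.*

*(a) If $\sqrt{Sd/B}\le\Delta\le c/\ell$, some exogenous stream with $S$ regimes and margin $\Delta$ forces*

$$\mathbb ER_T\ge c\,\frac S\Delta\Big(d+\frac{\sqrt d}{\ell^2}\,\frac TB\Big).$$

*(b) If $Sd\le T$ and $\Delta=\min\{1/2,\sqrt{Sd/(24B)}\}$, some such stream forces $\mathbb ER_T\ge cT\Delta$.*

The main construction reverses the winner on a constant fraction of contexts. It nevertheless remains undetectable with about $\sqrt d/\Delta^2$ adaptively chosen audits, even when the model before the change is known exactly.

### 4.2 Sentinel audits attain the bound

**Theorem 2 (End-to-end guarantee).** *On every exogenous stream with $S$ regimes, with probability at least $1-C/T^2$, the sentinel router satisfies*

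$$R_T\le\Delta N(\Delta)+CK\ell^2\,\frac S\Delta\Big(d+K\sqrt d\,\frac TB\Big)\qquad\text{for all }\Delta\ge C\ell^2\sqrt{KSd/B}.$$

*If the model holds only approximately, with $\sum_t(\mu_{m,t}-\mu_{1,t}-x_t^\top\theta_{m,t})^2\le W$ for each $m$, the same statement holds with $S$ replaced by $S+W/\kappa$.*

The last clause covers misspecification and gradual drift. Under the calibration condition of Anonymous (2027, Proposition 11), the bound transfers to evaluation losses with an additional $2\delta_{\rm audit}T$.

**Corollary 3 (Minimax regret).** *Fix $K\ge2$, and let $d,S\ge3$, $Sd\le T$ and $\Delta\le c/\ell$. The minimax expected regret over exogenous streams with $S$ regimes and margin $\Delta$ is*

$$\begin{cases}\widetilde\Theta\big(T\min\{1,\sqrt{Sd/B}\}\big),&B\le Sd/(24\Delta^2),\\[4pt]\widetilde\Theta\Big(\dfrac S\Delta\Big(d+\sqrt d\,\dfrac TB\Big)\Big),&B\ge CK\ell^4Sd/\Delta^2 .\end{cases}$$

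The two ranges are separated by a polylogarithmic window. Across it, the budget becomes sufficient for coverage, and the regret falls by a factor $\min\{\sqrt d,T/B\}$, up to logarithms.

### 4.3 The gain depends on who adapts

Call a router *label-blind* if its audit times depend only on contexts and its own coins. Its expert choices may use the revealed losses in any way.

**Theorem 4 (Two separations).** *Let $\sqrt{Sd/B}\le\Delta\le c$. A stream with $S$ regimes and margin $\Delta$ can force*

$$\mathbb ER_T\ge c\,\frac{Sd}{\Delta}\,\frac TB$$

*in each of the following cases: (a) the router is label-blind and the stream is exogenous; (b) the router is arbitrary and the stream is reactive.*

By (a), no choice of windows, weights or switching rules makes Bernoulli audits optimal when $d$ and $T/B$ are large. By (b), exogeneity cannot be removed from Theorem 2.

### 4.4 A fourth-root law for bandit feedback

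Now remove the audits, and let the learner observe only $L_{I_t,t}$. Assume $\mu_{m,t}=x_{m,t}^\top\theta_{m,t}$ for observed features $x_{m,t}\in\mathbb R^d$, with the same norm bounds and $S$ regimes. This includes the model with one shared parameter.

**Theorem 5 (Contextual bandits).** *Given $T,d,K,S$, a polynomial-time algorithm achieves, on every exogenous stream and for every $\Delta\in(0,2]$,*

$$\mathbb ER_T\le\Delta\,\mathbb EN(\Delta)+CK\ell^3\Big(\frac{Sd}\Delta+d^{1/4}\sqrt{ST}\Big).$$

*Conversely, let $\sqrt{Sd/T}\le\Delta\le c/\ell$. Every algorithm has*

$$\mathbb ER_T\ge c\Big(\frac{Sd}{\Delta}+\frac{d^{1/4}\sqrt{ST}}{\ell}\Big)$$

*on some exogenous two-arm stream with $S$ regimes and margin $\Delta$. On some reactive stream of this kind, it has $\mathbb ER_T\ge c\sqrt{dST}$.*

Without a margin, taking $\Delta=\sqrt{Sd/T}$ recovers $\widetilde O(\sqrt{dST})$ for fixed $K$.

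## 5 DISCUSSION AND LIMITATIONS

**Audit timing.** The results give a rule for spending audits: monitor at a low constant rate, and buy coverage after an alarm or when contexts enter new directions. The router need not detect every change, because each missed change adds only $O(\kappa)$ to the misfit of its epoch.

**Scope and limitations.** This paper is theoretical and reports no experiments. The constants, logarithms and dependence on $K$ are not optimized, and the matching lower bounds assume $\Delta\le c/\ell$. The bandit algorithm needs $S$, although the audit router does not. The count $S$ includes parameter changes that preserve the expert ordering. Whether audit losses represent naturally missing entries remains a separate assumption.

## 6 CONCLUSION

Learning the ordering of linear experts costs $d$ per regime, while keeping that knowledge current costs $\sqrt d$ times the inverse audit rate. A router obtains this rate by letting evidence of staleness decide when it relearns. When observations must be paid for through regret, the same distinction gives a monitoring cost of $d^{1/4}\sqrt{ST}$.

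## A FORMAL SETUP AND TOOLS

A scalar stream carries a filtration $(\mathcal G_t)$ such that $x_t$ is $\mathcal G_t$-measurable and $y_t\in[-1,1]$ is $\mathcal G_{t+1}$-measurable. Exogeneity means that $\mathcal G_{T+1}$ is independent of the forecaster's coins. Put

$$f_t=\mathbb E[y_t\mid\mathcal G_t],\qquad\xi_t=y_t-f_t .$$

By Hoeffding's lemma, $\xi_t$ is conditionally $1$-sub-Gaussian. We call a sequence predictable if its $t$-th term is $\mathcal G_t$-measurable. Besides standard concentration inequalities, we use two published results.

**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\phi_s$ be predictable vectors and $G_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, for all $t$,*

$$\Big\|\sum_{s\le t}\phi_s\xi_s\Big\|_{G_t^{-1}}^2\le\ln\det G_t+2\ln(1/\delta).$$

In our applications, the dimension is at most $2d$, $\|\phi_s\|^2\le2T^3$, and $\delta=T^{-6}$. The right side is then at most $Cd\ell$.

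**Fact 2** (Vovk–Azoury–Warmuth forecaster; Cesa-Bianchi and Lugosi, 2006, Theorem 11.8, rescaled). *For at most $T$ pairs with $\|x_t\|\le1$ and $|y_t|\le1$, the predictions $g_t=x_t^\top(\lambda I+\sum_{s\le t}x_sx_s^\top)^{-1}\sum_{s<t}x_sy_s$ satisfy, for every $\theta$,*

$$\sum_t(g_t-y_t)^2\le\sum_t(x_t^\top\theta-y_t)^2+\lambda\|\theta\|^2+d\ln(1+T/\lambda).$$

The *misfit* of an interval $E$ is

$$\Gamma(E)=\min_\theta\Big\{\lambda\|\theta\|^2+\sum_{s\in E}(f_s-x_s^\top\theta)^2\Big\}\le|E| .$$

## B SENTINEL TESTING AND FRESH COVERAGE

Throughout this appendix, the stream is exogenous.

### B.1 The sentinel statistic measures misfit

**Lemma 6 (Geometry of a split).** *For $a<u\le t$, the matrix $\Pi$ satisfies $0\preceq\Pi\preceq I$ and has rank at most $d$. Moreover,*

$$Q_{a,u,t}(f)\le\Gamma([a,t])\le\Gamma([a,u-1])+\Gamma([u,t])+Q_{a,u,t}(f)+2. \tag{3}$$

*Proof.* Let $\Phi_0$ have rows $x_s/\sqrt\lambda$, and let $\Phi_1$ have rows

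$$\phi_s=\big(x_s/\sqrt\lambda,\ \mathbf 1\{s\ge u\}x_s\sqrt{T/\lambda}\big).$$

The identity $\min_\beta\{\|\beta\|^2+\|z-\Phi\beta\|^2\}=z^\top(I+\Phi\Phi^\top)^{-1}z$ gives

$$\Pi=(I+\Phi_0\Phi_0^\top)^{-1}-(I+\Phi_1\Phi_1^\top)^{-1}. \tag{4}$$

The difference $\Phi_1\Phi_1^\top-\Phi_0\Phi_0^\top$ is positive semidefinite of rank at most $d$. This proves the matrix claims.

By definition, $\Gamma([a,t])=Q_{a,u,t}(f)+\min\mathcal L_f$, which gives the first inequality. Let $\theta_1,\theta_2$ attain the misfits $\Gamma_1,\Gamma_2$ of the two subintervals. Since $\lambda\|\theta_2-\theta_1\|^2\le2(\Gamma_1+\Gamma_2)\le2T$, we have $\mathcal L_f(\theta_1,\theta_2-\theta_1)\le\Gamma_1+\Gamma_2+2$. This gives the second. □

**Lemma 7 (Sentinel accuracy).** *If $C_0$ is large enough, then with probability at least $1-2T^{-3}$, for all $a<u\le t$,*

$$\tfrac14Q_{a,u,t}(f)-\kappa\le\widehat Q_{a,u,t}\le3Q_{a,u,t}(f)+\kappa .$$

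*Proof.* Fix a triple and condition on the entire stream. By exogeneity, the sentinel coins remain independent. Write $Q=y^\top\Pi y$, and let $\Pi^\circ$ be $\Pi$ with its diagonal set to zero. Let $U$ be one of the $\nu$ statistics in (2). Then $\mathbb EU=y^\top\Pi^\circ y\in[Q-d,Q]$.

The variables $w_s=y_s(\alpha_s/p_0-1)$ are independent and centered, with variance at most $1/p_0$. We have

$$U-\mathbb EU=2w^\top\Pi^\circ y+w^\top\Pi^\circ w,$$

and the two terms are uncorrelated. Lemma 6 gives $\|\Pi\|_F^2\le d$ and $\|\Pi^\circ y\|^2\le2Q+2d$. Hence

$$\operatorname{Var}U\le\frac{8(Q+d)}{p_0}+\frac{2d}{p_0^2}.$$

By Chebyshev's inequality and the AM–GM inequality, with probability at least $15/16$,

$$|U-Q|\le d+4\sqrt{\operatorname{Var}U}\le\tfrac12Q+2d+70\sqrt d/p_0. \tag{5}$$

The median violates (5) with probability at most $2^\nu16^{-\nu/2}\le T^{-6}$. A union bound makes (5) valid for all the medians, except with probability $T^{-3}$.

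By (4), $\Pi\preceq\Phi_1(I+\Phi_1^\top\Phi_1)^{-1}\Phi_1^\top$. Fact 1 and a union bound over $(a,u)$ therefore give $\xi^\top\Pi\xi\le Cd\ell$ for all triples, except with probability $T^{-4}$. On this event,

$$\tfrac12f^\top\Pi f-Cd\ell\le Q\le2f^\top\Pi f+2Cd\ell .$$

Combining this with (5) proves the lemma. □

### B.2 Coverage audits reproduce a full-feedback forecaster

For a start $a$, let $g_t$ be the value of (1) with every $\gamma_s/q_s$ replaced by one.

**Lemma 8 (Full-feedback error).** *With probability at least $1-CT^{-3}$, for every interval $E=[a,b]$, the predictions started at $a$ satisfy*

$$\sum_{t\in E}(g_t-f_t)^2\le C\ell\,\big(\Gamma(E)+d\ell\big).$$

*Proof.* Fix $a$ and $j$. Run the forecaster of Fact 2 on the predictable subsequence $\{t\ge a:j(t)\le j\}$, and call its predictions $g_t^j$. Then $g_t=g_t^{j(t)}$. All sums below run over this subsequence up to $b$.

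Let $\theta$ attain $\Gamma(E)$. Substituting $y_t=f_t+\xi_t$ in Fact 2 gives

$$\sum(g^j_t-f_t)^2\le\Gamma(E)+4d\ell+2\sum\xi_t(g^j_t-f_t)-2\sum\xi_t(x_t^\top\theta-f_t).$$

The maximal inequality for the sub-Gaussian exponential supermartingale gives, for all $b$ and except with probability $T^{-6}$,

$$2\sum\xi_t(g_t^j-f_t)\le\tfrac12\sum(g_t^j-f_t)^2+C\ell .$$

For the last sum, apply Fact 1 to $\phi_t=(x_t/\sqrt\lambda,f_t)$ and use Cauchy–Schwarz against $(\sqrt\lambda\theta,-1)$. This is valid simultaneously for all $\theta$ and $b$, and yields

$$\Big|\sum\xi_t(x_t^\top\theta-f_t)\Big|\le\sqrt{Cd\ell\,(1+\Gamma(E))}.$$

Thus $\sum(g_t^j-f_t)^2\le C(\Gamma(E)+d\ell)$. Take a union bound over $(a,j)$ and sum over the $\ell+1$ levels. □

Let $M$ be the number of epochs, and let $i(t)$ be the epoch containing $t$.

**Lemma 9 (Simulation and audit count).** *With probability at least $1-CT^{-3}$, we have $|\tilde y_t-g_t|\le\varepsilon_{i(t)}$ whenever $\varepsilon_{i(t)}\le2$, and the total number of requested audits is at most*

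$$2pT+Cd\ell^3\sum_{i\le M}\varepsilon_i^{-2}+C\ell. \tag{6}$$

*Proof.* Condition on the stream and the sentinel coins. This fixes the epochs, levels and probabilities $q_s$, and leaves the coverage coins independent.

Fix $t$. Put $\varepsilon=\varepsilon_{i(t)}$, $V=V_{j(t),t}+x_tx_t^\top$ and $w_s=x_t^\top V^{-1}x_s$. For $s=t$, and for every $s$ in the sum (1),

$$x_s^\top V^{-1}x_s\le2^{1-j(s)} .$$

If $j(s)\ge1$, this follows from $V\succeq V_{j(s)-1,s}$ and the definition of the level. If $j(s)=0$, it follows from $V\succeq x_sx_s^\top$. Consequently,

$$|w_s|\le2^{1-j(s)},\qquad\sum_sw_s^2\le x_t^\top V^{-1}x_t\le2^{1-j(t)} .$$

Now $\tilde y_t-g_t=\sum_sw_sy_s(\gamma_s/q_s-1)$, where only terms with $q_s<1$ contribute. Each term has magnitude at most $\varepsilon^2/(12\ell)$. Since $j(s)\le j(t)$, the total variance is also at most $\varepsilon^2/(12\ell)$. For $\varepsilon\le2$, Bernstein's inequality gives

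$$\Pr(|\tilde y_t-g_t|>\varepsilon)\le2e^{-6\ell/(1+\varepsilon/3)}\le2T^{-5}.$$

A union bound over $t$ proves the first claim.

A round of level $j<\ell$ increases $\log_2\det V_{j,t}$ by at least $\log_2(1+2^{-j})\ge2^{-j}$. The total increase in an epoch is at most $d\log_2(1+T^3)\le4d\ell$. So an epoch has at most $4d\ell\,2^j$ rounds of level $j$. This also holds for $j=\ell$, because $T\le2^\ell$. It follows that $\sum q_t\le Cd\ell^3/\varepsilon_i^2$ over epoch $i$. Chernoff bounds for the coverage coins, and separately for the sentinel coins, give (6). □

### B.3 Tracking without known changes

**Theorem 10 (Scalar tracking).** *With probability at least $1-CT^{-3}$, (6) holds, together with the following statement for every sequence $\theta_1,\dots,\theta_T$ with $\|\theta_t\|\le T$. If the sequence changes at most $S-1$ times and $W=\sum_t(f_t-x_t^\top\theta_t)^2$, then*

$$M\le S+4W/\kappa,\qquad\sum_{t\le T}\big(|\hat y_t-f_t|-\varepsilon_{i(t)}\big)_+^2\le C\ell\,(\kappa S+W).$$

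*Proof.* Work on the events of Lemmas 7–9. Write $W(E)$ for the part of $W$ incurred in $E$.

An epoch $E$ ended by an alarm has $\Gamma(E)>\kappa/3$, by Lemma 7 and (3). If $\theta_t$ is constant on $E$, then $\Gamma(E)\le1+W(E)$, so $W(E)\ge\kappa/4$. At most $S-1$ epochs contain a change, and at most one ends without an alarm. This bounds $M$.

Let $E'=[a,b]$ be an epoch with its last round removed. No alarm occurs in $E'$, so Lemma 7 gives $Q_{a,u,t}(f)\le12\kappa$ for all $a<u\le t\le b$. Suppose $\theta_t$ changes at $u_1<\dots<u_m$ in $(a,b]$, and set $u_{m+1}=b+1$. Applying (3) successively to the triples $(a,u_k,u_{k+1}-1)$ gives

$$\Gamma(E')\le W(E')+(m+1)+m(12\kappa+2).$$

Summing over epochs yields $\sum\Gamma(E')\le C(\kappa S+W)$.

Clipping cannot increase the distance to $f_t$. Lemma 9 therefore gives

$$\big(|\hat y_t-f_t|-\varepsilon_{i(t)}\big)_+\le|g_t-f_t|,$$

which is trivial when $\varepsilon_{i(t)}>2$. Apply Lemma 8 to each $E'$, and charge at most $4$ to each removed round. Since $Md\ell\le M\kappa\le\kappa S+4W$, the claim follows. □

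**Proof of Theorem 2.** If $\varepsilon_1>1$, every admissible $\Delta$ exceeds $2$, and $R_T\le\Delta N(\Delta)$ holds trivially. Assume $\varepsilon_1\le1$, so that $B\ge C_1Kd\ell^4$.

Apply Theorem 10 to the $K-1$ forecasters, run without the budget cap. Since $\sum_{i\le T}1/i\le2\ell$, the bound (6) is at most $B/K$ when $C_1$ is large. The cap is therefore never reached on this event.

Let $S'=S+W/\kappa$ and $\varepsilon^2=C_1S'Kd\ell^4/B$. Each halved contrast has squared model error at most $W/4$. Hence each forecaster has at most $S'$ epochs, and all its accuracies are at most $\varepsilon$.

Let $e_{m,t}$ be the absolute error of forecaster $m$. Greedy selection gives $r_t\le4\max_me_{m,t}$. If $r_t\ge\Delta\ge8\varepsilon$, then $\max_m(e_{m,t}-\varepsilon)\ge r_t/8$. Therefore

$$\sum_tr_t\mathbf 1\{r_t\ge\Delta\}\le\frac{64}\Delta\sum_{m,t}(e_{m,t}-\varepsilon)_+^2\le\frac{CK\ell\kappa S'}{\Delta}.$$

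The remaining rounds contribute at most $\Delta N(\Delta)$. Substituting $\kappa$ and $p$ completes the proof. □

## C HIDDEN CHANGES AND LOWER BOUNDS

All constructions have $L_{1,t}=0$ and $L_{2,t}=y_t\in\{-1,1\}$. Each label is drawn with fresh randomness and has mean $f_t$. Choosing the wrong expert costs $|f_t|$. We bound the regret averaged over a random environment, so some fixed environment attains the bound. A *transcript* consists of the router's coins, the contexts and the audited labels.

### C.1 Two reductions

The first reduction is Assouad's argument.

**Lemma 11 (Cost of learning).** *Let $\Delta\le1/2$, and let $H$ be a multiple of $d$. In a block of $H$ rounds, let the contexts cycle through $e_1,\dots,e_d$, and let $\theta=\Delta\sigma$ for a fresh uniform $\sigma\in\{\pm1\}^d$. If the expected number of audits in the block is at most $d/(12\Delta^2)$, the expected regret in it is at least $H\Delta/4$.*

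*Proof.* Let $n_i$ count the audits of $e_i$. The KL divergence between labels of means $\Delta$ and $-\Delta$ is at most $3\Delta^2$, and $\mathbb E[n_i\mid\sigma_i=1]\le2\mathbb En_i$. By the chain rule, convexity and Pinsker's inequality, the transcript laws given $\sigma_i=\pm1$ have total variation $\tau_i\le\Delta\sqrt{3\mathbb En_i}$. The average of the $\tau_i$ is thus at most $1/2$. Each decision at $e_i$ is wrong with probability at least $(1-\tau_i)/2$. □

Next consider two ways to generate a block of $H$ rounds. A *null* block uses a fixed parameter, and a *changed* block uses a fresh random one. We call the change **$n$-hidden** if $f_t\ge\Delta$ in null blocks and, for every policy making at most $n$ audits in the block:

- the two transcript laws have total variation at most $1/64$;
- in the changed block, the average over rounds of $\Pr(f_t\le-\Delta)$ is at least $1/16$.

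**Lemma 12 (Cost of monitoring).** *Given an $n$-hidden change with $1\le H\le T/S$, there is a random environment with $S$ regimes in which every router satisfies*

$$\mathbb ER_T\ge\frac{SH\Delta}{512}\qquad\text{or}\qquad\mathbb E[\text{audits in null blocks}]\ge\frac{nT}{128H}.$$

*Proof.* Form $G=\lfloor(S-1)/2\rfloor\ge S/4$ consecutive groups, each with $J=\lfloor T/(GH)\rfloor\ge T/(2GH)$ blocks. Leftover rounds are null. Independently for each group, with probability $1/2$ make all its blocks null, and otherwise change one uniformly chosen block. There are at most $2G+1\le S$ regimes.

Fix a block $b$. Let $P_0$ be the law given that its group is entirely null, and $P_1$ the law given that $b$ is changed. The history before $b$ has the same law under both, so we regard it as part of the router's coins. Let $u_b$ be the $P_0$-probability of more than $n$ audits in $b$. Let $w_b$ be the average over $t\in b$ of $P_0(I_t=2)$.

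Modify the router so that it raises a flag and stops auditing instead of making audit $n+1$ in $b$. Apply the definition of a hidden change to this router and the event "the flag is raised or $I_t=2$". The two routers agree when no flag is raised. Hence the original router satisfies

$$\frac1H\sum_{t\in b}P_1(f_t\le-\Delta,\ I_t=1)\ge\frac1{16}-\frac1{64}-u_b-w_b .$$

Its expected regret in $b$ is therefore at least

$$\frac{H\Delta}2w_b+\frac{H\Delta}{2J}\Big(\frac3{64}-u_b-w_b\Big)\ge\frac{H\Delta}{2J}\Big(\frac3{64}-u_b\Big).$$

If the $u_b$ average at most $1/32$, summing gives regret at least $GH\Delta/128$. Otherwise the expected number of null audits is at least $\frac n2\sum_bu_b\ge nGJ/64$. □

### C.2 Hiding a change from adaptive audits

We use sparse contexts and a sparse change, each with about $\sqrt d$ nonzero entries. This is the scale of the set-disjointness distribution of Babai et al. (1986). Their inner products are integers, which preserves the margin.

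Let $D=d-1$, $k=\lfloor\sqrt D\rfloor$ and $\rho=1/(4k)$. Draw $v_t\in\{0,\pm1\}^D$ with independent entries, each equal to $1$ or $-1$ with probability $\rho/2$ apiece. Set $x_t=(1,v_t)/\sqrt d$. A null block has $f_t=\Delta$. A changed block has

$$f_t=\Delta(1+2v_t^\top\delta),\qquad\delta=\sum_{j=1}^k\sigma_je_{i_j}, \tag{7}$$

where the pairs $(i_j,\sigma_j)$ are independent and uniform on $[D]\times\{\pm1\}$. Every mean is an odd multiple of $\Delta$, and the parameter has norm at most $3\Delta d$. For now we clip the means to $[-1,1]$. The proof of Theorem 1 removes the clipping.

**Lemma 13 (Sparse changes are hidden).** *If $T^{-1/2}\le\Delta\le c/\ell$, the change (7) is $n$-hidden for every $H\le T$, for an integer $n\ge512$ with $n\asymp\sqrt d/(\ell\Delta)^2$ and $n\le d/\Delta^2$. Over $T$ rounds, clipping occurs with probability at most $T^{-4}$.*

*Proof.* Set

$$h=\lfloor c_0/(\ell\Delta^2)\rfloor,\qquad n=\lfloor c_1hk/\ell\rfloor .$$

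We first choose $c_0,c_1$ small. We then choose $c$ small enough that $h\ge4\ell$, $n\ge512$ and $T\ge c^{-2}$ is large. We will use the bound $\Pr(Y\ge u)\le2^{-u}$, valid for binomial $Y$ and $u\ge2e\,\mathbb EY$.

*Step 1: reversals and boundedness.* Let $X_t=\#\{j:v_{t,i_j}\ne0\}$. Then $\mathbb EX_t=1/4$ and

$$\mathbb EX_t(X_t-1)\le k(k-1)(\rho^2+\rho/D)\le1/8 .$$

Since $\mathbf 1\{X_t=1\}\ge X_t-X_t(X_t-1)$, we get $\Pr(X_t=1)\ge1/8$. By symmetry, $\Pr(f_t\le-\Delta)\ge1/16$.

Except with probability $T^{-6}$, the support of $v_t$ has size at most $\max\{2eD\rho,6\ell\}$. Given such a support, $X_t$ is binomial with mean at most $6\ell$. Thus $X_t\le33\ell$ for all $t$, except with probability $T^{-4}$. On this event, (7) lies in $[-1/2,1/2]$, and so does its analogue for every partial sum of $\delta$.

*Step 2: few coordinates are audited often.* An audit at $t$ *hits* $i$ if $v_{t,i}\ne0$. Call $i$ *heavy* if it is hit more than $h$ times. Let $m=\lceil8n\ell/h\rceil$.

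For fixed sets of at most $n$ rounds and of $m$ coordinates, the number of nonzero entries is binomial with mean at most $nm\rho\le hm/(2e)$. It reaches $hm$ with probability at most $2^{-hm}\le T^{-4n-2m}$. There are at most $T^{n+m}$ choices of nonempty sets. Hence, except with probability $T^{-4}$, every choice of at most $n$ audits leaves at most $m-1\le8c_1k$ heavy coordinates.

*Step 3: adding one term of $\delta$.* Let $P_j$ be the transcript law when $\delta$ is replaced by its first $j$ terms. We bound $\mathrm{TV}(P_j,P_{j+1})$. By convexity, we may condition on those $j$ terms and average afterwards. Let $b_t$ be the resulting unclipped mean, and let $A_t$ be the audit indicator. Expectations below are under this conditional version of $P_j$.

Put $A_t'=A_t\mathbf 1\{|b_t|\le1/2\}$. When $A'_t=1$, let $z_t=y_t/(1+b_ty_t)$, and otherwise let $z_t=0$. Given everything before the label, and given $A'_t=1$,

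$$\mathbb Ez_t=0,\qquad1\le\mathbb Ez_t^2\le\tfrac43,\qquad|z_t|\le2 .$$

Let $\chi_{t,i}$ indicate that $i$ was hit fewer than $h$ times before $t$. Define the nonnegative mean-one martingales

$$\Lambda_t^{i\sigma}=\prod_{s\le t}\big(1+2\Delta\sigma A_s'\chi_{s,i}v_{s,i}z_s\big),\qquad\bar\Lambda_t=\frac1{2D}\sum_{i,\sigma}\Lambda_t^{i\sigma}.$$

If all $|b_t|\le1/2$ and $i$ is not heavy, then $\Lambda^{i\sigma}_H$ is exactly the likelihood ratio for adding $\sigma e_i$. Total variation is the expected positive part of one minus the likelihood ratio. The conditional total variation is therefore at most

$$\Pr\Big(\max_t|b_t|>\tfrac12\Big)+\mathbb E|\bar\Lambda_H-1|+\mathbb E\,\frac1{2D}\sum_{i\text{ heavy},\,\sigma}\Lambda_H^{i\sigma}. \tag{8}$$

By Step 1, the first term averages to at most $T^{-4}$.

*Step 4: the second term of (8).* Each $\Lambda^{i\sigma}$ has at most $h$ nontrivial factors, each with conditional second moment at most $1+6\Delta^2$. Hence

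$$\mathbb E(\Lambda_t^{i\sigma})^2\le(1+6\Delta^2)^h\le1+12h\Delta^2\le2 .$$

Orthogonality of martingale increments and $\mathbb Ez_t^2\ge1$ then give

$$\sum_t\mathbb E\big[A_t'\chi_{t,i}v_{t,i}^2(\Lambda_{t-1}^{i\sigma})^2\big]\le3h. \tag{9}$$

The increment of $\bar\Lambda$ at time $t$ is

$$\frac\Delta DA_t'z_t\sum_iv_{t,i}w_{t,i},\qquad w_{t,i}=\chi_{t,i}\big(\Lambda_{t-1}^{i,+}-\Lambda_{t-1}^{i,-}\big).$$

The vector $w_t$ is determined before $v_t$ is drawn. Hoeffding's inequality for the signs of $v_t$ gives

$$\Big(\sum_iv_{t,i}w_{t,i}\Big)^2\le16\ell\sum_iv_{t,i}^2w_{t,i}^2,$$

except with conditional probability $2T^{-8}$. This event does not involve the audit decision. On the exceptional event, we bound the left side by $D\|w_t\|^2$, whose mean is at most $4D^2$.

Using $w_{t,i}^2\le\chi_{t,i}\sum_\sigma(\Lambda^{i\sigma}_{t-1})^2$ and (9), we obtain

$$\mathbb E(\bar\Lambda_H-1)^2\le\frac{4\Delta^2}{3D^2}\big(16\ell\cdot2D\cdot3h+8D^2T^{-7}\big)\le\frac{128c_0}D+T^{-7}.$$

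*Step 5: the third term of (8).* Consider the probability measure with density $\Lambda_H^{i\sigma}$. By $\ln(1+x)\le x$, the variable $\ln\Lambda_H^{i\sigma}$ is bounded by a sum of at most $h$ terms. Each lies in $[-4\Delta,4\Delta]$ and has conditional mean at most $6\Delta^2$ under this measure. Since $6h\Delta^2\le1/2$, the Azuma–Hoeffding inequality gives

$$\mathbb E\big[\Lambda_H^{i\sigma}\mathbf 1\{\Lambda_H^{i\sigma}>e\}\big]\le\exp\big(-1/(128h\Delta^2)\big)\le T^{-4}.$$

By Step 2, the third term is thus at most $8ec_1k/D+4T^{-4}$.

Summing (8) over the $k\le\sqrt D$ additions gives

$$\mathrm{TV}(P_0,P_k)\le\sqrt{128c_0}+8ec_1+CT^{-3}\le1/64 .\qquad\square$$

**Proof of Theorem 1.** (a) First use $S$ consecutive blocks from Lemma 11, with $H=d\lfloor1/(12\Delta^2)\rfloor$. They fit because $Sd/\Delta^2\le B\le T$, and the last regime continues to the end. The audit condition holds automatically, so the regret is at least $cSd/\Delta$.

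Next apply Lemmas 12 and 13 with $H=\lfloor nT/(256B)\rfloor$. We have $H\ge nT/(512B)\ge1$. Also $H\le T/S$, because $n\le d/\Delta^2\le B/S$. The second alternative of Lemma 12 would require $2B$ audits. Hence

$$\mathbb ER_T\ge\frac{SH\Delta}{512}\ge\frac{cS\sqrt d\,T}{\ell^2B\Delta}.$$

Realizations with clipping contribute at most $T^{-3}$, which is negligible since $\Delta\ge T^{-1/2}$. So some fixed realization of contexts and parameters without clipping attains half this bound. It is an exogenous linear stream with margin $\Delta$. The larger of the two lower bounds is at least half their sum.

(b) Use $S$ blocks from Lemma 11 with $H=d\lfloor T/(Sd)\rfloor$. At least half of them receive at most $2B/S\le d/(12\Delta^2)$ audits in expectation. □

**Proof of Corollary 3.** The second range follows from Theorems 1(a) and 2. In the first range, the stream of Theorem 1(b) has margin at least $\Delta$, which gives the lower bound. For the upper bound, apply Theorem 2 at its smallest admissible threshold, and use $N(\cdot)\le T$ and $R_T\le2T$. □

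### C.3 Label-blind audits and reactive streams

**Lemma 14 (Reactive changes are hidden).** *Let $P=\lfloor(d-1)/2\rfloor$ and $\Delta\le c$. For every multiple $H$ of $P$, there is a reactive change with margin $\Delta$ that is $n$-hidden for $n=\lfloor P/(6400\Delta^2)\rfloor$.*

*Proof.* Reserve one coordinate as an intercept, and group $2P$ of the others into pairs. Null blocks have $\delta=0$, and changed blocks have uniform $\delta\in\{\pm1\}^{2P}$. The rounds cycle through the pairs.

Let $\pi_t$ be the posterior law of the current pair's two signs, given the earlier audits in the block. It is computed under the changed model in both kinds of block. Choose $w_t\in\mathbb R^2$ orthogonal to the mean of $\pi_t$, with $\|w_t\|_1=1$. Let $\varrho_t=\big||w_{t,1}|-|w_{t,2}|\big|$. Set $s_t=3$ if $\varrho_t\le1/3$, and $s_t=9$ otherwise.

The context has intercept $2/10$, entries $s_tw_t/10$ on the current pair, and zeros elsewhere. With $\theta=10\Delta(1,\delta)$,

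$$f_t=\Delta\big(2+s_tw_t^\top\delta_{\rm pair}\big).$$

In a changed block, $w_t^\top\delta_{\rm pair}\in\{\pm1,\pm\varrho_t\}$. The choice of $s_t$ gives $\Delta\le|f_t|\le11\Delta$.

Given the transcript so far, each audited label has mean $2\Delta$ under both models. The labels are binary and the context rule is the same. The two transcript laws are therefore identical.

Under the changed model, each pair's posterior is a martingale. By Bayes' rule, an audit of the pair moves it by at most $9\Delta/(1-2\Delta)\le10\Delta$ in Euclidean norm. Some sign pattern has $w_t^\top\delta_{\rm pair}=-1$. So if $n_i$ counts the audits of the current pair $i$,

$$\Pr(f_t\le-\Delta)\ge\mathbb E\min\pi_t\ge\tfrac14-10\Delta\sqrt{\mathbb En_i}.$$

The average over rounds is at least $\frac14-10\Delta\sqrt{n/P}\ge\frac18$. □

**Proof of Theorem 4.** (a) Let the contexts cycle through $e_1,\dots,e_d$. The law of the audit times then does not depend on the parameters. Divide time into blocks of length $H=d\lfloor T/(48B\Delta^2)\rfloor$. There are $J\ge24B\Delta^2/d\ge24S$ complete blocks. At least half receive at most $2B/J\le d/(12\Delta^2)$ audits in expectation.

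Start with $\theta=\Delta(1,\dots,1)$, and begin a fresh regime from Lemma 11 at $S-1$ of these blocks. The regret is at least $(S-1)H\Delta/4\ge cSdT/(B\Delta)$.

(b) Apply Lemmas 12 and 14 with $H=P\lfloor nT/(256BP)\rfloor$. For small $c$, we have $512P\le n\le B/S$, so $nT/(512B)\le H\le T/S$. The budget excludes the second alternative of Lemma 12, and the first gives the claim. □

## D BANDIT FEEDBACK

**Algorithm.** For each stage $j\in[\ell]$ and arm $m$, run an independent scalar forecaster $F_{j,m}$. It uses the same accuracy $\epsilon_j=2^{-j}$ in all epochs, and its sentinel rate is

$$p_j=\min\{1,\beta/\epsilon_j\},\qquad\beta=d^{1/4}\sqrt{S/T}.$$

In each round, start with $\mathcal A_1=[K]$. At stage $j$, consult the forecasters $F_{j,m}$ for $m\in\mathcal A_j$ in increasing order, giving each its context $x_{m,t}$. If one requests an audit, play its arm, give it the loss, and end the round. Every other forecaster consulted in that round has made no request and needs no label. If none requests an audit, set

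$$\mathcal A_{j+1}=\Big\{m\in\mathcal A_j:\ \hat y_{j,m,t}\le\min_{m'\in\mathcal A_j}\hat y_{j,m',t}+4\epsilon_j\Big\}.$$

After stage $\ell$, play any surviving arm. Every forecaster not consulted receives the dummy pair $(x,y)=(0,0)$, whose label is available for free.

**Proof of Theorem 5.** *Upper bound.* Order the forecasters lexicographically. By induction, whether $F_{j,m}$ is consulted depends only on the stream's past, the current contexts and the coins of earlier forecasters. Adjoin those coins to the filtration. The input of $F_{j,m}$ is then an exogenous linear stream with $S$ regimes, and all its requests are answered.

Theorem 10 thus applies to every forecaster with $W=0$. Its failure events contribute at most $CK\ell/T^2$ to the expected regret. We work outside them.

If $\Delta<16/T$, the bound is trivial. Otherwise let $J=\lceil\log_2(16/\Delta)\rceil\le\ell$. Let $Z_{j,t}$ be the sum of those absolute errors at stage $j$ in round $t$ that exceed $2\epsilon_j$. For $x>2\epsilon$, we have $x\le2(x-\epsilon)^2/\epsilon$. Theorem 10 therefore gives

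$$\sum_tZ_{j,t}\le\frac{CK\ell^2S}{\epsilon_j}\Big(d+\frac{\sqrt d}{p_j}\Big)\le CK\ell^2S\Big(\frac d{\epsilon_j}+\frac{\sqrt d}\beta\Big). \tag{10}$$

Consider a completed stage $j$. If $Z_{j,t}=0$, the best arm of $\mathcal A_j$ survives. Otherwise, the arm with the smallest prediction survives and is within $2Z_{j,t}$ of that arm. In both cases, every survivor is within $8\epsilon_j+2Z_{j,t}$ of the best arm of $\mathcal A_j$. By induction, every member of $\mathcal A_{j+1}$ has excess at most

$$8\epsilon_j+2\sum_{i\le j}Z_{i,t}.$$

This also holds for $j=0$, with $\epsilon_0=1$.

Put $Z_t=\sum_{j\le J}Z_{j,t}$. A round ended by a request at stage $j\le J$ has $r_t\le16\epsilon_j+2Z_t$. A round that passes stage $J$ has $r_t\le\Delta/2+2Z_t$, so either $r_t<\Delta$ or $r_t\le4Z_t$. Using the audit count (6),

$$R_T\le\Delta N(\Delta)+4\sum_tZ_t+\sum_{j\le J}16\epsilon_jK\Big(2p_jT+\frac{Cd\ell^3S}{\epsilon_j^2}\Big).$$

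Now apply (10), $\epsilon_jp_j\le\beta$ and $\sum_{j\le J}\epsilon_j^{-1}\le64/\Delta$. This gives

$$R_T\le\Delta N(\Delta)+CK\ell^3\Big(\frac{Sd}\Delta+\beta T+\frac{S\sqrt d}\beta\Big).$$

The last two terms in the parentheses both equal $d^{1/4}\sqrt{ST}$.

*Lower bounds.* Use the constructions of Appendix C, with $x_{1,t}=0$ and $x_{2,t}=x_t$. Playing arm 1 reveals nothing, so a bandit algorithm is a router that audits exactly when it plays arm 2. Theorem 1(a) with $B=T$ gives the term $cSd/\Delta$.

Every audit in a null block now costs at least $\Delta$. Lemma 12 therefore gives

$$\mathbb ER_T\ge c\Delta\min\{SH,\ nT/H\}.$$

In both Lemmas 13 and 14, $n\le d/\Delta^2\le T/S$, so $n\le\sqrt{nT/S}\le T/S$. Take $H$ to be $\sqrt{nT/S}$, rounded down to an integer for Lemma 13 and to a multiple of $P$ for Lemma 14. Then $\mathbb ER_T\ge c\Delta\sqrt{nST}$.

Lemma 13 gives $cd^{1/4}\sqrt{ST}/\ell$ on an exogenous stream, after removing the clipping as in the proof of Theorem 1. Lemma 14 gives $c\sqrt{dST}$ on a reactive stream. □
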